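# Annealed Policy and Value Iteration Can Select the Wrong Control for Non-concave Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous policy-value iteration of Feng, Shao and Wang, the policy follows Langevin dynamics while its random value is updated simultaneously. We ask whether annealing this scheme finds the optimal control when the Hamiltonian is not concave, and show that in general it does not. Consider scalar drift control on a torus, with a drift of small size $\gamma$ and a confining reward whose maximizer jumps transversally between two non-degenerate wells. We prove that slow logarithmic cooling places the jump where the two wells of the optimal Hamiltonian differ by $\gamma\Theta+o(\gamma)$, rather than where they tie. The constant $\Theta$ is explicit and generically non-zero. When it is non-zero, no positive deterministic temperature decreasing to zero makes the values converge in probability to the optimum, from any bounded initial policy. We also construct, for every discount rate and every $\epsilon>0$, a strongly coupled problem in which the iteration, started from a constant policy and driven by the same noise at all states, never exceeds $\epsilon$ times the optimal value, whatever the noise path.

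**Keywords.** Hamilton-Jacobi-Bellman equation; Policy iteration; Stochastic control; Simulated annealing; Large deviations; Langevin dynamics.

## 1 Introduction

Policy iteration for stochastic control usually alternates between solving a linear equation and maximizing a Hamiltonian, see Puterman and Brumelle (1979) and Kerimkulov et al. (2020). Feng and Wang (2025) replace the two steps by coupled continuous dynamics for relaxed controls, and Feng, Shao and Wang (2026) carry this over to classical controls. In the latter scheme, the control at each state follows a Langevin equation. One Brownian motion drives all states, and the value iterate is random. They prove convergence under annealing, assuming a strongly concave Hamiltonian and a small-gain condition.

Annealing, however, is designed for non-concave problems, where gradient-based actors get stuck at local optima, as observed by Cohen et al. (2025). For a fixed objective, slow logarithmic cooling finds the global optimum, see Geman and Hwang (1986), Hajek (1988) and Fournier and Tardif (2021). That theory would apply state by state if the optimal value function were known. Global convergence is also available for methods that update an entropy-regularized action distribution, see Sethi et al. (2025), Zhu et al. (2026) and Jiao et al. (2026). This suggests a question: *does the classical policy-value iteration find the optimal control if it is cooled slowly enough?*

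The answer is no, even when the interaction between policy and value is arbitrarily weak. A control crosses a barrier only during a rare fluctuation of the noise. The same fluctuation displaces the controls at other states and changes the value gradient, which in turn changes the barrier being crossed. The effect differs between the two directions of crossing, and it survives at zero temperature.

Theorem 5 computes this bias to first order, for weak scalar drift control near a non-degenerate jump of the optimal policy. It also shows that a non-zero bias defeats every deterministic cooling schedule. The noise may be any continuous, normalized mixture of finitely many Brownian motions. Proposition 11 shows that, within this class of problems, the bias is non-zero for a dense set of rewards and all drifts outside a hyperplane. Theorem 13 gives a strongly coupled example with common noise and a trap that no noise path can leave. Adaptive temperatures, reheating and keeping the best iterate all fail there.

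Some of the underlying ideas are classical. Non-gradient diffusions select minima of a quasi-potential, see Freidlin and Wentzell (2012) and Hwang and Sheu (1990). Landauer (1975) observed that fluctuations acting on a barrier can reverse the relative stability of two wells. First-order corrections to a quasi-potential are integrals along the unperturbed transition path, see Bouchet et al. (2016). In reinforcement learning, Mei et al. (2021) obtain suboptimal limits by a different mechanism, on-policy sampling. To our knowledge, neither the bias nor the trap has been found before. The main difficulty is that the system consists of a continuum of metastable controls with only finitely many noises, and the cooling schedule is arbitrary.

Section 2 sets up the problem and the iteration. Section 3 proves the selection rule and the failure of annealing. Section 4 verifies that the bias is non-zero and constructs the trap.

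## 2 Infinite Horizon Stochastic Control Problem

Let the state take values in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let the control be real-valued and progressively measurable. Set
$$dX_t=b(X_t,u_t)dt+\sqrt2\,dW_t,\qquad J(x,u)=\mathbb E_x\int_0^\infty e^{-\beta t}f(X_t,u_t)dt,\qquad V=\sup_uJ(\cdot,u).$$

**Assumption 1.** The discount rate $\beta$ is positive. The functions $f$ and $b$ are smooth with bounded first and second derivatives, $b$ is bounded, and $f$ is bounded above.

Then $V$ is the $C^2$ solution of $\beta V=\sup_u\mathbf H^*(x,u)$, where $\mathbf H^*=f+b\cdot\nabla V+\Delta V$. Write
$$\operatorname{gap}(x,u)=\beta V(x)-\mathbf H^*(x,u)\ge0 .$$
We use $\|\cdot\|$ for the supremum norm, $\|\cdot\|_1$ for the $L^1(\mathbb T^d)$ norm, and $|K|$ for the measure of a set $K$. Let $P_t=e^{t\Delta}$ and $G_\beta=\int_0^\infty e^{-\beta t}P_t\,dt$. Recall that $\|\nabla P_tg\|\le Ct^{-1/2}\|g\|$. A *policy* is a bounded Borel function on $\mathbb T^d$.

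**Definition 2.** Fix a continuous $\varphi:\mathbb T^d\to\mathbb R^m$ with $|\varphi|\equiv1$. Given a policy $u_0$, a function $v^0\in C^1$ and a continuous path $N$ in $\mathbb R^m$, the iteration is
$$du_\tau(x)=(f_u+b_u\cdot\nabla v^\tau)(x,u_\tau(x))\,d\tau+\varphi(x)\cdot dN_\tau,\tag{1}$$
$$v^\tau=e^{-\beta\tau}P_\tau v^0+\int_0^\tau e^{-\beta t}P_t\big[f(\cdot,u_{\tau-t})+b(\cdot,u_{\tau-t})\cdot\nabla v^{\tau-t}\big]dt.\tag{2}$$
A *cooling schedule* is a deterministic non-increasing function $\lambda:[0,\infty)\to(0,\infty)$ tending to $0$. The annealed iteration uses $dN_\tau=\sqrt{2\lambda(\tau)}\,dB_\tau$, where $B$ is a Brownian motion.

Equation (2) is the mild form of $\partial_\tau v=-\beta v+f+b\cdot\nabla v+\Delta v$. When only an initial policy is specified, we take $v^0=J(\cdot,u_0)$ and extend the solution as a constant to $\tau<0$. The integral in (2) may then be taken over $(0,\infty)$ and the first term dropped. With $m=1$ and $\varphi\equiv1$, this is the scheme of Feng, Shao and Wang (2026).

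**Lemma 3.** *(i) The iteration has a unique global solution. On bounded time intervals and bounded sets of data, $(u,\nabla v)$ is Lipschitz in the supremum norm with respect to $u_0$, $\nabla v^0$, $N$ and a scalar factor multiplying $b$.*

*(ii) There is $c>0$ such that, for every initial policy, path and state $x$,*
$$V(x)-v^\tau(x)\ge c\int_{\tau-2}^{\tau-1}\!\int_{\mathbb T^d}\operatorname{gap}(x',u_t(x'))\,dx'\,dt.\tag{3}$$

*Proof.* The nonlinearities are locally Lipschitz with linear growth in $(u,\nabla v)$, and $t^{-1/2}$ is locally integrable. Picard iteration and the singular Gronwall inequality give (i).

The function $E=V-v$ solves
$$\partial_\tau E=\Delta E+b(x,u_\tau)\cdot\nabla E-\beta E+\operatorname{gap}(x,u_\tau).$$
The fundamental solution of the heat equation with a bounded measurable drift has a Gaussian lower bound (Aronson, 1968). On the torus it is therefore bounded below at time lags in $[1,2]$, and Duhamel's formula gives (ii). ∎

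## 3 Convergence Analysis

In this section $b=\gamma b_0$, where $(f,b_0)$ satisfies Assumption 1 and $\gamma>0$ is small. We write $V_\gamma$ for the value function. At $\gamma=0$, equation (1) is ordinary simulated annealing at each state.

**Assumption 4.**

1. There are $R_0,c_0>0$ such that $\operatorname{sgn}(u)f_u\le-c_0$ and $\partial_ub_0=0$ for $|u|\ge R_0$.
2. For almost every $x$, $f(x,\cdot)$ has a unique maximizer $a(x)$, and $k(x):=-f_{uu}(x,a(x))>0$.
3. At some $x_0$, the function $F=f(x_0,\cdot)$ has exactly three critical points $a_-<s<a_+$, all non-degenerate. Moreover $F(a_-)=F(a_+)$ and $\nabla_xf(x_0,a_+)\ne\nabla_xf(x_0,a_-)$.

Let $D=F(a_\pm)-F(s)$ be the barrier, and let $\rho(x)=\varphi(x)\cdot\varphi(x_0)$. Let $\xi^\pm$ solve $\dot\xi=-F'(\xi)$ with $\xi^\pm_{-\infty}=a_\pm$ and $\xi^\pm_{+\infty}=s$. At $\gamma=0$, the cheapest noise producing this path at $x_0$ is $\dot N=2\dot\xi^\pm\varphi(x_0)$. The other states respond according to
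$$\dot z^\pm_t(x)=f_u(x,z^\pm_t(x))+2\rho(x)\dot\xi^\pm_t,\qquad z^\pm_{-\infty}(x)=a(x).\tag{4}$$
This has a unique solution for almost every $x$, because $a(x)$ is linearly stable and the forcing decays exponentially at $-\infty$.

The resulting loss of reward is $\ell^\pm_t(x)=f(x,a(x))-f(x,z^\pm_t(x))$. Since $\dot\ell=-f_u(f_u+2\rho\dot\xi)\le\dot\xi^2$,
$$0\le\ell_t^\pm\le F(a_\pm)-F(\xi_t^\pm).\tag{5}$$
Define a bounded function $q$ on $(a_-,s)\cup(s,a_+)$, and the *bias* $\Theta$, by
$$q(\xi^\pm_t)=\int_0^\infty e^{-\beta r}\,\nabla P_r\ell^\pm_{t-r}(x_0)\,dr,\qquad \Theta=\int_{a_-}^{a_+}q(u)\cdot\partial_ub_0(x_0,u)\,du.\tag{6}$$

Finally, define the non-constant affine function
$$\alpha(y)=\Big[y\cdot\nabla_xf(x_0,u)+b_0(x_0,u)\cdot\nabla V_0(x_0)\Big]_{u=a_-}^{u=a_+}.$$
We have $\nabla V_\gamma=\nabla V_0+O(\gamma)$. Hence, at $x=x_0+\gamma y$ and locally uniformly in $y$,
$$\sup_{u\ge s}\mathbf H^*(x,u)-\sup_{u\le s}\mathbf H^*(x,u)=\gamma\alpha(y)+o(\gamma).\tag{7}$$
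To first order, the optimal control switches wells at $\alpha=0$. The annealed iteration switches at $\alpha=\Theta$.

**Theorem 5.** *Let Assumptions 1 and 4 hold, and put $A_*=2R_0(\|f_u\|+c_0)+1$.*

*(i) Let $Y\subset\mathbb R^d$ be a compact set on which $\alpha\neq\Theta$, and let $\gamma>0$ be sufficiently small. If $\lambda(\tau)=c/\ln(e+\tau)$ with $c>A_*$, then for every initial policy and every $y\in Y$,*
$$\lim_{\tau\to\infty}\mathbb P\Big(\operatorname{sgn}\big(u_\tau(x_0+\gamma y)-s\big)=\operatorname{sgn}\big(\alpha(y)-\Theta\big)\Big)=1.$$

*(ii) If $\Theta\ne0$ and $\gamma>0$ is sufficiently small, then there is no cooling schedule, initial policy and state $x$ for which $v^\tau(x)\to V_\gamma(x)$ in probability.*

We first show that most controls stay near $a$, except with exponentially small probability. We then compute the two crossing costs up to $o(\gamma)$, and turn these costs into probabilities.

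Let $\mathcal B_R=\{(u,v):\|u\|\le R,\ \|\nabla v\|\le R\}$. A *controlled solution* is one with $\dot N=h\in L^2$, and its *action* is $S(h)=\frac14\int|h|^2$. We say that an event holds *with high probability* (w.h.p.) if, for fixed $\gamma$, its probability tends to $1$ as $\lambda(0)\to0$, uniformly over the starting pairs, schedules and other data allowed in the statement. Since $N$ has independent increments, such statements can be applied from any late deterministic time.

### 3.1 A Priori Estimates

**Lemma 6.** *There are $R_0+1<R_1<R_2<R_3$, independent of small $\gamma$, with the following properties.*

*(i) For every cooling schedule and initial policy, $\mathbb P((u_\tau,v^\tau)\in\mathcal B_{R_1})\to1$.*

*(ii) If $L\le\infty$ and $\int_0^Le^{-A_*/\lambda}\le3$, a solution starting in $\mathcal B_{R_1}$ stays in $\mathcal B_{R_2}$ up to time $L$ w.h.p.*

*(iii) A controlled solution starting in $\mathcal B_{R_2}$ stays in $\mathcal B_{R_3}$ as long as its action is at most $D+1$.*

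*Proof.* Let $\zeta_\tau=\sup_{0\le\sigma\le\tau}\big(|N_\tau-N_\sigma|-\frac{c_0}2(\tau-\sigma)\big)$. For small $\gamma\ge0$,
$$\begin{aligned}\|u_\tau\|&\le\max(R_0,\|u_0\|-c_0\tau/2)+\zeta_\tau,\\ \|\nabla v^\tau\|&\le2e^{-\beta\tau/2}\|\nabla v^0\|+C\int_0^\tau t^{-1/2}e^{-\beta t/2}(1+\|u_{\tau-t}\|)\,dt.\end{aligned}\tag{8}$$
For the first bound, integrate (1) from the last visit to $[-R_0,R_0]$, or from time $0$ if there is none. For the second, differentiate (2) and absorb the term containing $\gamma$ by a Neumann series.

For a Gaussian martingale $\mathcal M$ in $\mathbb R^m$ whose coordinates have variance rate at most $2\bar\lambda$, the exponential martingale inequality gives
$$\mathbb P\Big(\sup_t(|\mathcal M_t|-c't)>r\Big)\le2m\,e^{-c'r/(m\bar\lambda)}.\tag{9}$$
Apply this to $N_\tau-N_{\tau-t}$, with $\bar\lambda=\lambda(\tau/2)$ for $t\le\tau/2$, and with $c'=c_0/4$ and $\bar\lambda=\lambda(0)$ for $t\ge\tau/2$. It follows that $\mathbb E\zeta_\tau$ is bounded and tends to $0$. This proves (i), provided $R_1$ exceeds by at least $2$ the limits of the bounds (8) with $\zeta\equiv0$.

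Next apply (9) to $N_{j+t}-N_j$ for each integer $j<L$. For a large constant $r$,
$$\mathbb P\Big(\sup_{\tau<L}\zeta_\tau>r\Big)\le2m\sum_{0\le j<L}e^{-2A_*/\lambda(j)}\le8m\,e^{-A_*/\lambda(0)},$$
which gives (ii). For (iii), Cauchy–Schwarz gives $\zeta\le2S(h)/c_0$. ∎

The next lemma has an exponent $c_1$ that does not depend on $\gamma$. This will let it dominate all corrections of order $\gamma$.

**Lemma 7.** *For each $\varepsilon\in(0,1)$ there are $\varepsilon_0,c_1>0$ such that the following holds for all small $\gamma$.*

*(i) In the setting of Lemma 6(ii), suppose $\|u_0-a\|_1\le\varepsilon_0$. There is a stopping time $\vartheta$, with $\vartheta\ge L$ w.h.p., before which the solution lies in $\mathcal B_{R_2}$. If $\lambda(0)$ is small, then*
$$\mathbb P(\tau<\vartheta,\ \|u_\tau-a\|_1>\varepsilon)\le e^{-c_1/\lambda(\tau)}\quad\text{for all }\tau.\tag{10}$$

*(ii) If $\lambda=c/\ln(e+\tau)$ with $c>A_*$, then $\mathbb P(\|u_\tau-a\|_1>\varepsilon)\to0$ for every initial policy.*

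*Proof.* Put $\varepsilon'=\varepsilon/(1+8R_2)$. Choose a compact set $K$ with $|K|\ge1-\varepsilon'$ on which the maximizer is unique and non-degenerate. By compactness and Assumption 4(1), there are $r\in(0,\varepsilon']$ and $c_2\in(0,c_0/2]$ such that
$$f(x,u')-f(x,u)\le-2c_2(u'-u)\qquad\text{for }x\in K,\quad r/2\le u-a(x)\le r,\quad u'\ge u.$$
We choose them so that the mirror inequality holds to the left of $a(x)$.

*Step 1: nearly constant temperature.* Fix $\theta>1$ with $(\theta-1)\|f_u\|\le c_2/2$. Suppose $\bar\lambda/\theta\le\lambda\le\bar\lambda$ on $(\sigma,\tau)$, and use the clock $\int\lambda/\bar\lambda$. In this clock, $u(x)$ has temperature $\bar\lambda$. Until the exit from $\mathcal B_{R_2}$, its drift is at most $f_u+c_2$ if $\gamma$ is small. So it is dominated pathwise by the diffusion $\bar u$ with drift $f_u+c_2$ and the same noise, started above it.

The invariant law $\mu$ of $\bar u$ has density proportional to $e^{\tilde f/\bar\lambda}$, where $\tilde f(u)=f(x,u)+c_2u$. The choice of $c_2$ gives
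$$\frac d{du}\ln\mu([u,\infty))\le-c_2/\bar\lambda\qquad\text{on }[a+r/2,a+r].$$
Stationarity and monotonicity in the initial point give
$$\mathbb P_{a+r'}(\bar u_t\ge a+r'')\,\mu([a+r',\infty))\le\mu([a+r'',\infty)).$$
The same argument works from below. Thus, if $r/2\le r'\le r''\le r$ and $|u_\sigma(x)-a(x)|\le r'$,
$$\mathbb P\big(|u_\tau(x)-a(x)|>r'',\text{ no exit by }\tau\mid\mathcal F_\sigma\big)\le2e^{-c_2(r''-r')/\bar\lambda}.\tag{11}$$

*Step 2: general schedules.* Define
$$\sigma_n=\inf\{\tau:\lambda(\tau)\le\theta^{-n}\lambda(0)\},\qquad r_n=\tfrac r4(3-\theta^{-n/2}).$$
Let $K_n$ consist of those $x\in K$ with $|u_{\sigma_i}(x)-a(x)|\le r_i$ for all $i\le n$. With $\varepsilon_0=r\varepsilon'/2$, we have $|K_0|\ge1-2\varepsilon'$. Let $\vartheta$ be the minimum of the exit time from $\mathcal B_{R_2}$ and the first $\sigma_n$ at which $|K_n|<1-3\varepsilon'$.

By (11), the expected measure removed from $K_0$ before the exit is at most
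$$\sum_n2\exp\big(-c_2(r_{n+1}-r_n)\theta^n/\lambda(0)\big).$$
This tends to $0$ with $\lambda(0)$, because $(r_{n+1}-r_n)\theta^n$ is a positive multiple of $\theta^{n/2}$. Markov's inequality and Lemma 6(ii) give $\vartheta\ge L$ w.h.p.

Suppose $\sigma_n\le\tau<\sigma_{n+1}\wedge\vartheta$ and $\|u_\tau-a\|_1>\varepsilon$. Then $|u_\tau-a|>r$ on a subset of $K_n$ of measure at least $\varepsilon'$. By (11), this has probability at most $(2/\varepsilon')e^{-c_2r/(4\theta\lambda(\tau))}$. So (10) holds with $c_1=c_2r/(5\theta)$.

*Step 3: logarithmic cooling.* Use the interval $[\tau-L,\tau]$ with $L=\tau^{(A_*-1/2)/c}$. For large $\tau$, Lemma 6 and Step 1 apply on it. Start $\bar u$ at $R_1$. For $-R_0\le u\le u'$ we have $\tilde f(u')-\tilde f(u)\le A_*-1-\frac{c_0}2(u'-u)$. The mean time for $\bar u$ to reach $a+r/2$ is therefore
$$\frac1{\bar\lambda}\int_{a+r/2}^{R_1}\int_u^\infty e^{(\tilde f(u')-\tilde f(u))/\bar\lambda}\,du'\,du\le Ce^{(A_*-1)/\bar\lambda}=o(L).$$
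The strong Markov property and the estimate of Step 1, applied from both sides, give $\mathbb P(|u_\tau(x)-a(x)|>r)\to0$ for every $x\in K$. This implies (ii). ∎

### 3.2 The Cost of Crossing the Barrier

Fix a compact set $Y$. For $y\in Y$, put $x=x_0+\gamma y$ and $U_\tau=u_\tau(x)$. On $\mathcal B_{R_3}$, the drift of $U$ is $F'(U)+\gamma e_\tau$, where $e$ is uniformly bounded and, as $\gamma\to0$,
$$e_\tau=y\cdot\nabla_xf_u(x_0,U_\tau)+\partial_ub_0(x_0,U_\tau)\cdot\nabla v^\tau(x)+o(1).\tag{12}$$
We first identify $\nabla v^\tau(x)$ along any nearly cheapest crossing.

**Lemma 8.** *Let $\bar a\in\{a_-,a_+\}$, and let $\nu$ lie strictly between $\bar a$ and $s$. Consider controlled solutions in $\mathcal B_{R_3}$ on $[-T_i,0]$, with $\gamma_i\to0$, $y_i\in Y$ and $\|u^i_{-T_i}-a\|_1\to0$. Suppose that $U^i$ ends with a passage from a level $\nu_i\to\bar a$ to $\nu$, during which it stays between these levels. Suppose also that*
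$$\limsup S(h_i)\le F(\bar a)-F(\nu).$$
*Then the value gradient at time $0$ and state $x_0+\gamma_iy_i$ converges to $\nabla V_0(x_0)-q(\nu)$.*

*Proof.* It suffices to argue along subsequences. Extend $h_i$ by zero, and let $h_i\to h$ weakly in $L^2(-\infty,0)$. Let $U$ solve $\dot U=F'(U)+\varphi(x_0)\cdot h$ with $U_0=\nu$. Then $U^i-U\to0$ uniformly on bounded time intervals, wherever $U^i$ is defined.

Fix $\nu'$ strictly between $\bar a$ and $\nu$. Between $\nu'$ and $\nu$, the drift opposes the passage with speed bounded below. By Cauchy–Schwarz, the last visit of $U^i$ to $\nu'$ occurs at a bounded time. Hence $U$ visits $\nu'$. If $t'<0$ is its last visit, then
$$\frac14\int_{t'}^0|h|^2=F(\nu')-F(\nu)+\frac14\int_{t'}^0|h+2F'(U)\varphi(x_0)|^2 .$$
Let $\nu'\to\bar a$. The action bound forces the last integrand to vanish, so $\dot U=-F'(U)$. This solution does not reach $\bar a$ in finite time, so $t'\to-\infty$. Thus $U$ is the corresponding $\xi^\pm$, shifted so that $\xi_0=\nu$, and $h=2\dot\xi\varphi(x_0)$. In particular $S(h)=F(\bar a)-F(\nu)$. Therefore $h_i\to h$ strongly, and $T_i\to\infty$.

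Pass to a subsequence with $u^i_{-T_i}\to a$ almost everywhere. For almost every $x'$ there is $t_*<0$ such that $\delta^i=|u^i(x')-z(x')|$ satisfies
$$\dot\delta^i\le-\tfrac12k(x')\delta^i+C\gamma_i+|h_i-h|\qquad\text{on }[-T_i,t_*]$$
as long as $\delta^i$ is small. Hence $\delta^i\to0$ uniformly there. Gronwall's inequality extends this to $[t_*,0]$.

Finally, differentiate (2), started at time $-T_i$. The initial term and the drift term tend to zero. By dominated convergence, the remaining term converges uniformly to the continuous function $\int_0^\infty e^{-\beta t}\nabla P_tf(\cdot,z_{-t})\,dt$. Its value at $x_0$ is $\nabla V_0(x_0)-q(\nu)$. ∎

Define the corrected barriers by
$$w_y(u)=y\cdot\nabla_xf_u(x_0,u)+\partial_ub_0(x_0,u)\cdot\big(\nabla V_0(x_0)-q(u)\big),\qquad Q_\pm=D-\gamma\int_{a_\pm}^sw_y(u)\,du.$$
Then
$$Q_+-Q_-=\gamma(\alpha(y)-\Theta).\tag{13}$$
Put $\kappa=\gamma^{3/4}$. Outside the $\kappa$-neighborhoods of the critical points, $|F'|\ge c\kappa\gg\gamma$. Within the $2\kappa$-neighborhoods, $F$ varies by $O(\kappa^2)=o(\gamma)$.

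**Proposition 9.** *For each $\eta>0$ there are $\varepsilon,C_1>0$ such that the following holds for all small $\gamma$, all $y\in Y$ and all starting pairs in $\mathcal B_{R_2}$.*

*(i) Any $h$ under which $U$ passes from $a_-+2\kappa$ to $s-2\kappa$ has $S(h)>D-C_1\gamma$. If $\|u_0-a\|_1\le\varepsilon$, then $S(h)>Q_--\eta\gamma$.*

*(ii) If $\|u_0-a\|_1\le\varepsilon$, some $h$ with $S(h)\le Q_++\eta\gamma$ brings $U$ into $(-\infty,a_-]$ by time $2R_2/\gamma$.*

*Proof.* (i) We may assume $S(h)\le D+1$, so the solution stays in $\mathcal B_{R_3}$. Start the passage at its last visit to $a_-+2\kappa$, and let $t(\nu)$ be the subsequent first hitting time of $\nu$. Pointwise,
$$\tfrac14|h|^2\ge\tfrac14(\dot U-F'-\gamma e)^2\ge-(F'+\gamma e)\dot U.$$
Integrating over the times at which the running maximum increases gives, for $a_-+2\kappa\le\nu\le s-2\kappa$,
$$\frac14\int_{t(\nu)}^{t(s-2\kappa)}|h|^2\ge F(\nu)-F(s-2\kappa)-\gamma\int_\nu^{s-2\kappa}e_{t(\nu')}\,d\nu'.\tag{14}$$
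The choice $\nu=a_-+2\kappa$ proves the first claim.

If the second claim fails, there are counterexamples with $\gamma_i\to0$, $\varepsilon_i\to0$ and $y_i\to y$. Their actions are at most $D+o(1)$. For fixed $\nu\in(a_-,s)$, (14) shows that the action spent before $t(\nu)$ is at most $F(a_-)-F(\nu)+o(1)$. Lemma 8 and (12) give $e_{t(\nu)}\to w_y(\nu)$. Bounded convergence in (14) now gives $S(h_i)\ge Q_--o(\gamma_i)$, a contradiction.

(ii) Assume $U_0>a_-$, and write $\mathcal D=F'(U)+\gamma e$. Until $U$ reaches $a_-$, use the Lipschitz feedback
$$h=-\big(\max(|\mathcal D|,\gamma)+\mathcal D\big)\varphi(x),$$
and set $h=0$ afterwards. During the descent $\dot U=-\max(|\mathcal D|,\gamma)$, which gives the time bound.

The action per unit of descent is at most $\mathcal D^++\gamma\mathbf 1_{\{|\mathcal D|<\gamma\}}$. So, as long as the solution stays in $\mathcal B_{R_3}$, the action is at most
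$$\int\big(F'(\nu)+\gamma e_{t(\nu)}\big)\,d\nu+O(\kappa^2)\le D+C\gamma,$$
where the integral runs over the levels in $[s+\kappa,a_+-\kappa]$ already visited. By Lemma 6(iii) and continuity, the solution never leaves $\mathcal B_{R_3}$.

Again consider a sequence of counterexamples. If $U_0$ stays a fixed distance below $a_+$ along a subsequence, the action stays a fixed amount below $D$, a contradiction. Otherwise Lemma 8 applies at every $\nu\in(s,a_+)$, with $\nu_i=\min(U_0,a_+)$. The action is then at most $Q_++o(\gamma_i)$, again a contradiction. ∎

### 3.3 Selection under an Arbitrary Cooling Schedule

The reflection $u\mapsto-u$ changes the signs of both $\alpha$ and $\Theta$. It therefore suffices to consider points with $\alpha<\Theta$. By (13), each such point has a closed ball $Y$ around it, and constants $\omega\in\mathbb R$ and $\eta>0$, such that
$$Q_++2\eta\gamma\le A:=D+\omega\gamma\le Q_--3\eta\gamma\qquad\text{on }Y.\tag{15}$$
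Take $\varepsilon<1$ from Proposition 9, and then $\varepsilon_0,c_1$ from Lemma 7. Note that $A<A_*$ for small $\gamma$.

**Proposition 10.** *Let $\gamma$ be small and $y\in Y$. Start in $\mathcal B_{R_1}$ with $\|u_0-a\|_1\le\varepsilon_0$, and set*
$$L=\sup\Big\{t:\int_0^te^{-A/\lambda}\le1\Big\}\in(0,\infty].$$
*Then w.h.p. $U$ makes no passage from $a_-+\kappa$ to $s-\kappa$ before time $L+2$. If $L<\infty$, then w.h.p. $U<s$ throughout $[L,L+2)$.*

*Proof.* Let $\vartheta$ come from Lemma 7 with horizon $L+2$. Choose $T\ge2R_2/\gamma$ with
$$\gamma(T-1)>s-a_-+2+2\sqrt{(D+1)T}.$$
By Lemma 3, there is $\varepsilon_1\le1$ with the following property. For any start in $\mathcal B_{R_2}$, changing a path of action at most $D+1$ by at most $\varepsilon_1$ changes $U$ by at most $\kappa$ on $[0,T]$.

Call the window $[j,j+T]$ *$Q$-cheap* if $N_{j+\cdot}-N_j$ is within $\varepsilon_1$ of a path of action at most $Q$. For $Q\le D+1$ and small $\lambda(0)$,
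$$\mathbb P\big([j,j+T]\text{ is not }Q\text{-cheap}\big)\le e^{-(Q-\eta\gamma)/\lambda(j)}.$$
At constant temperature this is Schilder's upper bound (Freidlin and Wentzell, 2012, Chapter 3). The set of cheap paths is convex and symmetric. Adding independent centered Gaussian noise cannot increase the probability of such a set (Anderson, 1955), so the bound also holds when $\lambda\le\lambda(j)$.

Suppose a passage is completed before $\vartheta$, and let $j$ be the integer part of its last visit to $a_-+\kappa$. Suppose also that $[j,j+T]$ is $Q$-cheap. The drift is at most $-\gamma$ during the passage, so the choice of $T$ forces the passage to end by time $j+T$. The nearby controlled solution then passes from $a_-+2\kappa$ to $s-2\kappa$.

By Proposition 9(i), the window therefore cannot be $(D-C_1\gamma)$-cheap. If $\|u_j-a\|_1\le\varepsilon$, it cannot be $(Q_--\eta\gamma)$-cheap either. Independence of increments and (10) bound the probability of a passage before $\vartheta\wedge(L+2)$ by
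$$\sum_{0\le j<L+2}\Big(e^{-(Q_--2\eta\gamma)/\lambda(j)}+e^{-(c_1+D-C_1\gamma-\eta\gamma)/\lambda(j)}\Big)\le8e^{-\eta\gamma/\lambda(0)}.$$
Here both numerators are at least $A+\eta\gamma$ for small $\gamma$, and $\sum_j e^{-A/\lambda(j)}\le4$. This proves the first claim.

Now let $L<\infty$. Consider the windows $[(j-1)T,jT]$ for $1\le j\le L/T$. Call a window *ready* if it starts before $\vartheta$ with $\|u-a\|_1\le\varepsilon$. By Proposition 9(ii) and the Cameron–Martin formula, $U$ visits $(-\infty,a_-+\kappa]$ during a ready window with conditional probability at least
$$p_j=\tfrac12e^{-(A-\eta\gamma)/\lambda(jT)}.$$
The factor $\frac12$ bounds from below the probability that the unshifted noise stays within $\varepsilon_1$ of zero. Monotonicity of $\lambda$ and the definition of $L$ give
$$\sum_jp_j\ge\frac{e^{\eta\gamma/\lambda(0)}-T}{2T}.$$

By (10) and Markov's inequality, w.h.p. the ready windows carry at least half of this sum. The process
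$$\mathbf 1_{\{\text{no visit in the first }n\text{ windows}\}}\exp\Big(\sum_{j\le n}p_j\mathbf 1_{\{j\text{ ready}\}}\Big)$$
is a supermartingale, so a visit occurs before time $L$ w.h.p. The first claim then keeps $U$ below $s$ until time $L+2$. ∎

*Proof of Theorem 5.* (i) By compactness and reflection, we may assume (15). For large $\tau$, choose $t$ with $\int_t^\tau e^{-A/\lambda}=1$. Since $c>A$, we have $t\to\infty$. By Lemmas 6(i) and 7(ii), the hypotheses of Proposition 10 hold at time $t$ with probability tending to $1$. Hence $\mathbb P(U_\tau<s)\to1$.

(ii) Assume $\Theta>0$. Choose a ball $Y$ satisfying (15) on which $0<\alpha<\Theta$. By (7),
$$\operatorname{gap}(x_0+\gamma y,u)\ge\tfrac\gamma2\min_Y\alpha>0\qquad\text{for }y\in Y,\ u\le s.\tag{16}$$

*Case 1: $\int_0^\infty e^{-A/\lambda}=\infty$.* Suppose $v^\tau(x)\to V_\gamma(x)$ in probability. By (3) and Fubini's theorem, there are deterministic times $t_j\to\infty$ such that $\int\operatorname{gap}(\cdot,u_{t_j})\to0$ in probability. The gap differs from $f(\cdot,a)-f(\cdot,u)$ by at most $C\gamma$. Uniqueness of $a$ and Lemma 6(i) therefore give $\mathbb P(\|u_{t_j}-a\|_1\le\varepsilon_0)\to1$, if $\gamma$ is small in terms of $\varepsilon_0$.

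Apply Proposition 10 from time $t_j$, and call the resulting finite horizon $L_j$. By Fubini's theorem, (16) and (3), the error $V_\gamma(x)-v^{t_j+L_j+2}(x)$ exceeds a fixed positive constant with probability tending to $1$. This is a contradiction.

*Case 2: $\int_0^\infty e^{-A/\lambda}<\infty$.* We first construct a noise path that puts $U$ in the wrong well while leaving most other controls near $a$.

Run the system with $\gamma=0$ at a constant temperature $\bar\lambda$ for time $T_0$, from the constant policies $\pm R_1$. Call the solutions $u^\pm$. Let $T_0\to\infty$ and then $\bar\lambda\to0$. At each state the law converges to the Gibbs law, which concentrates at $a$ almost everywhere. At $x_0$, Laplace's method shows that the mass of $(-\infty,a_-)$ has a positive limit. Also $\mathbb E\zeta_\tau\le C\bar\lambda$ by (9). Hence there are $T_0$ and a path $N^0$ on $[0,T_0]$ such that:

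- $\|u^\pm_{T_0}-a\|_1<\varepsilon_0/2$ and $u^+_{T_0}(x_0)<a_-$;
- for every start in $\mathcal B_{R_1}$, both bounds (8) at time $T_0$ are less than $R_1-1$.

At $\gamma=0$, every solution starting in $\mathcal B_{R_1}$ lies between $u^-$ and $u^+$, and $u^+_{T_0}$ is continuous in $x$. By Lemma 3(i), for small $\gamma$ and all paths near $N^0$, such a solution ends in $\mathcal B_{R_1}$ with $\|u-a\|_1\le\varepsilon_0$ and with $U<a_-$ for all $y\in Y$.

Since $\lambda>0$, the increments of $N$ on $[t,t+T_0]$ are near $N^0$ with positive probability. Take $t$ large, and use Lemma 6(i) at time $t$ and Proposition 10 from time $t+T_0$, where now $L=\infty$. Conditionally on an event of positive probability, each $y\in Y$ then has probability at least $1/2$ that $U<s$ forever. So, with positive probability, this holds on a set of $y$ of measure at least $|Y|/4$. By (16) and (3), $\liminf_\tau(V_\gamma(x)-v^\tau(x))>0$ on that event.

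None of the smallness conditions on $\gamma$ depends on the schedule or on the initial policy. ∎

## 4 Examples

### 4.1 Verification of a Non-zero Bias

**Proposition 11.** *Under Assumptions 1 and 4, with $k_+=-F''(a_+)$,*
$$\lim_{u\uparrow a_+}\frac{q(u)}{(u-a_+)^2}=2k_+^2\,\nabla G_{\beta+2k_+}\Big[\frac{\rho^2k}{(k_++k)^2}\Big](x_0).\tag{17}$$
*This vector can be made non-zero by an arbitrarily $C^\infty$-small change of $f$ that preserves the assumptions. When it is non-zero, $\Theta\ne0$ for all $b_0$ outside a hyperplane.*

*Proof.* As $t\to-\infty$, $\xi^+_t-a_+$ is asymptotic to a multiple of $e^{k_+t}$. Linearizing (4) gives, almost everywhere,
$$\frac{z^+_t-a}{\xi^+_t-a_+}\to\frac{2\rho k_+}{k_++k},\qquad\frac{\ell^+_{t-r}}{(\xi^+_t-a_+)^2}\to2k_+^2e^{-2k_+r}\frac{\rho^2k}{(k_++k)^2}.$$
The second ratio is bounded by (5), so dominated convergence gives (17).

The set where the maximizer is unique and non-degenerate is open and has full measure, and $a$ is smooth there. Choose a small closed ball in this set on which neither $\rho$ nor the first component of the kernel of $\nabla G_{\beta+2k_+}[\,\cdot\,](x_0)$ vanishes. Such balls exist near $x_0$.

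Replace $f$ by $f-t\psi(x)\chi(u-a(x))$. Here $\psi\ge0$ is a non-zero smooth function supported in the ball, and $0\le\chi\in C_c^\infty$ equals $u^2/2$ near $0$. This preserves $a$ and $F$, and changes $k$ to $k+t\psi$. The first component of (17) is analytic in $t\ge0$, and its limit at $t=\infty$ differs from its value at $0$. Its zeros are therefore isolated.

Finally, if $q\not\equiv0$, then (6) is a non-zero linear functional of $b_0$. ∎

The bias can have a definite sign even in a symmetric model. Let $d=m=1$ and $\varphi\equiv1$. Let $F$ be smooth and even, equal to $-(u^2-1)^2/4$ on $[-2,2]$, with $F'<0$ on $[2,\infty)$ and $F'$ constant for large $u$. Take
$$f(x,u)=F(u)+\epsilon\sin(2\pi x)\tanh u.$$
Let $b_0(u)$ be smooth and even, equal to $u^2$ on $[-2,2]$, and constant for large $|u|$.

**Proposition 12.** *For every $\beta>0$ and all sufficiently small $\epsilon>0$, this model satisfies Assumption 4 at $x_0=0$, and $\Theta>0$.*

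*Proof.* When $\sin2\pi x\ne0$, the maximizer has the sign of $\sin 2\pi x$ and lies near $\pm1$, which gives Assumption 4. The symmetry $(x,u)\mapsto(-x,-u)$ makes $q$ odd, so $\Theta=4\int_0^1uq(u)\,du$.

As $\epsilon\to0$, $z^+(x)$ tends to $\xi=\xi^+$ for $x\in(0,\frac12)$. For $x\in(-\frac12,0)$, it tends to the solution of $\dot{\tilde z}=F'(\tilde z)-2F'(\xi)$ with $\tilde z_{-\infty}=-1$. The limiting loss on the right exceeds that on the left by $F(\tilde z)-F(\xi)$, and
$$\frac d{dt}\big(F(\tilde z)-F(\xi)\big)=\big(F'(\tilde z)-F'(\xi)\big)^2\ge0 .$$
If this vanished identically, then $\tilde z=\xi-2$, and letting $t\to\infty$ would give $F'(-2)=0$, which is false. Since $\partial_xP_t\mathbf 1_{(0,1/2)}(0)>0$, the limit of $q$ is non-negative on $(0,1)$ and positive near $0$. Dominated convergence gives $\Theta>0$. ∎

Because $b_0$ is even, the optimal control in this model changes sign exactly at $x=0$. By Theorem 5, slow logarithmic cooling moves the switch to $x=\gamma\Theta/(4\pi\epsilon\tanh1)+o(\gamma)$.

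### 4.2 A Trap for Every Noise Path

The displacement in Theorem 5 is small because the coupling is weak. Strong coupling can make the failure almost total. In this subsection $d=m=1$ and $\varphi\equiv1$, and only Assumption 1 is in force.

Let $\phi$ be smooth, even and non-decreasing in $|u|$, equal to $u^2/2$ on $[-6,6]$ and constant for $|u|\ge7$. Let $g\ge0$ be smooth and supported in $[3,5]$, with $\max(g-\phi)=1$. For $\delta\le1/16$, put $I=[0,\delta]$. Choose smooth cutoffs with values in $[0,1]$ such that:

- $\chi=1$ on $[0,\frac14]$, and $\chi$ is supported in $[-\delta,\frac38]$;
- $\psi$ and $\psi_1$ are supported in $I$, $\psi_1=1$ on $\operatorname{supp}\psi$, and $|\{\psi=1\}|\ge\delta/2$.

For $M\ge1$, define
$$f(x,u)=-\chi(x)\phi(u)+\psi(x)g(u),\qquad b(x,u)=M\psi_1(x)(1+\tanh u).$$
The zero policy has value $0$, so $V$ is the whole available improvement over it.

We also consider the problem with controls restricted to $[-6,6]$, where (1) is reflected at the endpoints. This iteration is well posed as in Lemma 3, because the Skorokhod map of an interval is Lipschitz in the supremum norm (Kruk et al., 2007).

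**Theorem 13.** *For all $\beta,\epsilon>0$ there are $M,\delta$ such that $V>0$ and the following holds.*

*(i) With or without reflection, for every constant initial policy and every continuous path $N$,*
$$v^\tau(x)\le\epsilon V(x)\qquad\text{for all }\tau\ge0\text{ and all }x.$$

*(ii) With reflection, let $\lambda$ be any positive constant, or $c/\ln(e+\tau)$ with $c$ sufficiently large. From every initial policy, including an optimal one, almost surely $v^\tau\le\epsilon V$ for all large $\tau$.*

*Proof.* In Steps 1–3, the constants $c,C,C_2,C_3$ do not depend on $M$, $\delta$ or $N$.

*Step 1: the value gradient.* Write $p^\tau=v^\tau_x$. We have $\partial_xP_tw(x)=\int K_t(x'-x)w(x')\,dx'$, where $K_t>0$ on $(0,\frac12)$ and $\int_0^\infty e^{-\beta t}|K_t|\,dt\le\frac12$. By (2), $\sup|p|\le C+M\delta\sup|p|$ up to any finite time. Thus $|p|\le C$ when $M\delta\le\frac12$.

For $x\in I$, the states in $[-\delta,\delta]$ contribute at most $CM\delta$ to $p^\tau(x)$. All other contributions are non-positive. Hence $p\le CM\delta$ on $I$.

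Suppose $u_{\tau_0}$ is constant in $x$. For $\tau\ge\tau_0$, all states in $[\delta,\frac14]$ share one control $Z_\tau$. Keeping the contribution of $[\frac18,\frac14]$ gives, on $I$,
$$p^\tau\le CM\delta-\Lambda_\tau,\qquad\Lambda_\tau=\int_0^{\tau-\tau_0}\underline k(t)\phi(Z_{\tau-t})\,dt,$$
where $\underline k(t)=\frac18e^{-\beta t}\min_{[1/16,1/4]}K_t>0$. Once $M$ is chosen, we take $\delta$ so small that this implies $Mp^\tau\le\frac18-M\Lambda_\tau$.

*Step 2: the trap.* Fix $x\in\operatorname{supp}\psi$, and set $\Xi=u(x)-Z$. We claim that $\Xi<1$ for all $\tau\ge\tau_0$. The noise cancels in this difference, and reflection can only decrease a positive $\Xi$. While $\Xi>0$, therefore,
$$d\Xi\le\mathcal D\,d\tau,\qquad\mathcal D=\phi'(Z)-\phi'(u)+\psi g'(u)+Mp\operatorname{sech}^2u .$$
The function $\mathcal D$ is continuous in time and has three properties.

1. Always, $\mathcal D\le C_2:=2\|\phi'\|+\|g'\|+1$.
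2. If $\frac12\le\Xi\le1$ and $|Z|\le2$, then $\mathcal D\le-\Xi+\frac18\le-\frac38$.
3. If $\Xi=1$ and $M\Lambda\ge C_3:=1+C_2\cosh^28$, then $\mathcal D<0$. Indeed, the last term dominates for $|u|\le8$, and the other terms vanish for $|u|>8$.

Suppose $\Xi$ first reaches $1$ at time $\tau_1$. Property 3 gives $\Lambda_{\tau_1}\le C_3/M$. With $t_1=1/(2C_2)$, property 1 gives $\tau_1-t_1\ge\tau_0$ and $\Xi\in[\frac12,1]$ on $[\tau_1-t_1,\tau_1]$.

The set $E=\{t\in[0,t_1]:|Z_{\tau_1-t}|>2\}$ satisfies $2\int_E\underline k\le C_3/M$. Since $\underline k>0$, its measure is uniformly small for large $M$. Fix $M$ so large that
$$\Xi_{\tau_1}-\Xi_{\tau_1-t_1}\le C_2|E|-\tfrac38(t_1-|E|)<0.$$
This contradicts the definition of $\tau_1$, and the claim follows.

*Step 3: the value in the trap.* If $\psi g(u_\tau)>0$ somewhere, the claim gives $Z_\tau>2$. So at each $\tau\ge\tau_0$, either $f(\cdot,u_\tau)\le0$ or
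$$f(\cdot,u_\tau)\le\mathbf 1_I-2\cdot\mathbf 1_{[1/8,1/4]}.$$
Fix $t_0\le1$. For $t\ge t_0$ the heat kernel is bounded above and below, so $P_tf(\cdot,u_\tau)\le0$ if $\delta$ is small. For $t<t_0$, we have $P_tf(\cdot,u_\tau)\le C\delta t^{-1/2}$. Also $bp\le CM^2\delta\mathbf 1_I$, because $b\ge0$. Equation (2) gives
$$v^\tau\le C\delta\sqrt{t_0}+CM^2\delta^2+Ce^{-\beta(\tau-\tau_0)}.\tag{18}$$
For a constant initial policy, the alternative above also holds at negative times, and the last term is absent.

Now let $\hat u$ equal a maximizer of $g-\phi$ on $\{\psi=1\}$, and $0$ elsewhere. Its value satisfies $J=G_\beta[\mathbf 1_{\{\psi=1\}}+bJ']$. Hence $\|J'\|\le\delta$ and
$$V\ge J\ge c\delta-CM\delta^2.$$
Choose $t_0$ and then $\delta$ so that $V>0$ and the first two terms of (18) sum to at most $\frac\epsilon2\min V$. This proves (i).

*Step 4: entering the trap.* The drift in (1) is bounded by a constant $C_4$, which may depend on $M$. With reflection, every control lies below the reflected process with drift $C_4$ and noise $N$, started from $6$ at an integer time $j$. If $N_{j+1}-N_j<-12-C_4$, this process hits $-6$ by time $j+1$. At that moment the policy is constant.

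These events are independent, and their probabilities have an infinite sum for the temperatures in (ii). By the Borel–Cantelli lemma, a time $\tau_0$ as in Step 1 exists almost surely. Then (18) proves (ii). ∎

**Remark 14.** Theorems 5 and 13 concern non-concave Hamiltonians, so they are consistent with the contraction result of Feng, Shao and Wang (2026). Theorem 5 shows that weak coupling and slow cooling cannot replace their concavity assumption. We have not determined the selection rule at general coupling strength, or for vector-valued controls or controlled diffusion.
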